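# Sharp Error Propagation for Divide-and-Conquer Quantization under Repeated Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines, up to logarithmic factors, the error made when $k$ independent, identically distributed random variables are added one at a time and the running distribution is compressed to $N$ atoms after each addition. The summands are assumed to have a density of bounded variation and a finite exponential moment, and $k\le N^2$. For the mean-split algorithm, the Wasserstein-1 error divided by the standard deviation of the sum is of order
$$\frac1N+\Big(\frac{k}{N^2}\Big)^{1/\ln 4}.$$
The error therefore stays at the level of a single quantization until $k\approx N^{2-\ln4}\approx N^{0.61}$, after which it is governed by the tails. For cells of equal mass the exponent $1/\ln4$ becomes $1/2$. If cells are split at their means in best-first order it becomes $1$, and no scheme that compresses by conditional averaging does better.

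## 1 Introduction

Deterministic arithmetic on probability distributions stores each distribution as a list of $N$ atoms. Adding two such lists produces up to $N^2$ atoms, so the result has to be compressed before the next operation. A long computation contains many compressions, and its accuracy depends on how their errors combine.

Bilgin, Hallqvist Elias, Selby and Stanley-Marbell [1] study the *mean-split* algorithm for this task. It splits a distribution at its mean, repeats this on both parts to depth $n$, and replaces each of the $N=2^n$ cells by its barycentre. The underlying martingale goes back to Dubins [2] and Simons [3]. In the experiments of [1], the algorithm is more accurate under repeated arithmetic than quantizers that are more accurate on a single distribution. Its authors ask for a theory that distinguishes between representations under arithmetic, and point out that Lipschitz estimates cannot provide one.

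The available Wasserstein bounds, including those for general computational graphs in [4], add up the errors of the individual compressions. For a sum of $k$ terms this gives at best a relative error of order $k/N$. The strong error bounds of Pagès and Sagna for recursive optimal quantization [5, 6] are also linear in $k/N$.

Smaller bounds are known for smooth test functions. There the error is controlled by the sum of the mean-square quantization errors, which gives order $k/N^2$ for mean-square optimal grids; see [6] and the work of Pagès and Wilbertz on random walks [7]. This argument does not give that order for the mean-split algorithm, whose mean-square error need not be $\mathcal O(N^{-2})$. For the exponential distribution the last cell alone contributes $e^{-n}=N^{-1.44\ldots}$, and Zhang and Luo [8] show that the worst-case exponential rate over bounded variables is $2^{-n}$. Moreover, the inputs to later compressions are discrete measures produced by earlier ones, and nothing is known in advance about their regularity.

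### 1.1 Contributions

This article proves matching upper and lower bounds for the repeated-addition procedure of [1, Section 5.2], for light-tailed summands with a density of bounded variation. The bounds identify a transition at $k=N^{2-\ln4}$ and a rate with the exponent $1/\ln4$ beyond it.

The same method separates three compression rules whose guarantees for a single compression agree up to logarithms. It also gives a lower bound for all rules based on conditional averaging. The mean-split algorithm misses this bound by a power of $N$ in long computations, but attains it once the order of the splits is changed.

### 1.2 Theoretical main result

**Assumption A.** The probability measure $\rho$ on $\mathbb R$ has mean $0$, variance $1$, a density of bounded variation, and $\int e^{a_0|x|}\,\mathrm d\rho(x)<\infty$ for some $a_0>0$.

After centring and scaling, this covers the Gaussian, exponential and bimodal examples of [1], as well as the uniform distribution. It does not cover the two heavy-tailed examples of [1].

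Let $\pi_k=\rho^{*k}$ be the exact law of the sum. Given a rule $\mathcal C$ that compresses to at most $N=2^n$ atoms, the computed law $\nu_k$ is defined by
$$\hat\rho=\mathcal C(\rho),\qquad \nu_0=\delta_0,\qquad \mu_j=\nu_{j-1}*\hat\rho,\qquad \nu_j=\mathcal C(\mu_j). \tag{1.1}$$
We consider three rules, defined precisely in Section 3. Each replaces cells by their barycentres, and each is assigned an exponent $\theta$.

| Rule | Cells | $\theta$ |
|---|---|---|
| Equal-mass | $N$ consecutive cells of mass $1/N$ | $1/2$ |
| Mean-split | split every cell at its mean, to depth $n$ | $1/\ln 4=0.721\ldots$ |
| Best-first | split the cell with the largest error at its mean, $N-1$ times | $1$ |

**Theorem 1.1.** *Under Assumption A there is a constant $C=C(\rho)$ such that, for each of the three rules, all $n\ge2$ and all $1\le k\le N^2$,*
$$n^{-C}\left[\frac1N+\Big(\frac k{N^2}\Big)^{\theta}\right]\ \le\ \frac{W_1(\nu_k,\pi_k)}{\sqrt k}\ \le\ n^{C}\left[\frac1N+\Big(\frac k{N^2}\Big)^{\theta}\right].$$

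Write $\nu\preceq\mu$ for the convex order. We call $\nu_0=\delta_0,\nu_1,\nu_2,\dots$ an *averaging scheme* if each $\nu_j$ has at most $N$ atoms and $\nu_j\preceq\nu_{j-1}*\rho$. This includes every procedure that merges mass into barycentres, however the cells are chosen.

**Theorem 1.2.** *Under Assumption A there is a constant $C=C(\rho)$ such that, for every averaging scheme, all $n\ge2$ and all $1\le k\le N^2$,*
$$\frac{W_1(\nu_k,\pi_k)}{\sqrt k}\ \ge\ n^{-C}\left[\frac1N+\frac k{N^2}\right].$$

The exponent $1/\ln4$ has the following explanation. A Gaussian tail is locally exponential, so splitting a tail at its mean leaves a fraction close to $1/e$ on the outer side. Reaching tail probability $s$ uses about $\ln(1/s)$ levels, which leaves $Ns^{\ln2}$ atoms for that tail. The tail extends over a length of roughly $\sqrt k$. If it receives fewer than $\sqrt k$ atoms, its cells are wider than one summand, and compression undoes the spreading caused by addition. Solving $Ns^{\ln2}=\sqrt k$ gives $s=(k/N^2)^{1/\ln4}$.

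The main difficulty is to show that the damage in the tails does not spread, and that the errors in the bulk are of second order. For this we use an entropy identity (Lemma 4.1) on dyadic windows of time. It bounds the variance lost in the bulk by the *square* of the existing error plus a small source term, and this allows an induction to close.

### 1.3 Outline of the article

Section 2 collects notation and standard estimates. Section 3 defines the three rules. Section 4 proves Theorems 1.1 and 1.2, and Section 5 discusses their consequences and limitations.

## 2 Notation, definitions and prerequisites

Assumption A is in force throughout. The constants $c,C>0$ and those in $\mathcal O(\cdot)$ depend only on $\rho$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

Until the final paragraph of Section 4 we take $n$ sufficiently large in terms of $\rho$. The symbol $\varepsilon_n$ denotes any quantity that is $\mathcal O(e^{-cn^2})$. All time indices are at most $N^2$, so their powers can be absorbed in $\varepsilon_n$.

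The standard normal density is $\varphi$, its tail is $\bar\Phi(z)=\int_z^\infty\varphi$, and $\Psi(z)=\int_z^\infty\bar\Phi$. For $z\ge0$ we have $\varphi(z)\asymp(1+z)\bar\Phi(z)$ and $\Psi(z)\asymp\bar\Phi(z)/(1+z)$.

### 2.1 Distances and the convex order

For a probability measure $\mu$ with finite mean, put
$$S_\mu(x)=\mu(x,\infty),\quad q_\mu(u)=\inf\{x:S_\mu(x)\le u\},\quad U_\mu(x)=\int_x^\infty S_\mu,\quad L_\mu(u)=\int_0^uq_\mu .$$
The concave function $L_\mu$ on $[0,1]$ is the upper Lorenz curve. We use the distances
$$W_1(\mu,\nu)=\|S_\mu-S_\nu\|_1,\qquad d(\mu,\nu)=\|S_\mu-S_\nu\|_2 .$$
The second is the Cramér distance. Neither increases when both measures are convolved with the same probability measure.

The relation $\nu\preceq\mu$ means that $\int h\,\mathrm d\nu\le\int h\,\mathrm d\mu$ for all convex $h$. It is preserved by convolution. When it holds, the *defects*
$$g=U_\mu-U_\nu,\qquad \ell=L_\mu-L_\nu$$
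are nonnegative, $g$ vanishes at $\pm\infty$, $\ell$ vanishes at $0$ and $1$, and
$$g'=S_\nu-S_\mu\ \text{ a.e.},\qquad 2\|g\|_1=\operatorname{Var}\mu-\operatorname{Var}\nu, \tag{2.1}$$
the last identity for finite variances. Convolving both measures with $\lambda$ replaces $g$ by $g*\lambda$. By Strassen's theorem [9], $\nu\preceq\mu$ implies that there are $X\sim\mu$ and $\hat X\sim\nu$ with $\mathbb E[X\mid\hat X]=\hat X$. Every averaging scheme satisfies $\nu_j\preceq\pi_j$.

### 2.2 Estimates for the exact sum

Let $f_j$ be the density of $\pi_j$. We use Richter's local limit theorem [10, 11] in the following form. If a standardized law has a bounded density and a finite exponential moment, then
$$\sqrt j\,f_j(z\sqrt j)=\varphi(z)\Big(1+\mathcal O\Big(\frac{1+|z|^3}{\sqrt j}\Big)\Big)$$
uniformly for $|z|\le j^{1/6}$ as $j\to\infty$.

**Lemma 2.1.** *Let $1\le j\le N^2$.*

**(a)** *If $\mu\preceq\pi_j$, then $\mu(|x|>s\sqrt j)\le Ce^{-cs}$ for $s\ge0$. Moreover,*
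$$W_1(\mu,\pi_j)\le2n\,j^{1/4}d(\mu,\pi_j)+\varepsilon_n,\qquad j-\operatorname{Var}\mu\le2n^2\sqrt j\,W_1(\mu,\pi_j)+\varepsilon_n. \tag{2.2}$$

**(b)** *We have $\|f_j\|_\infty\le Cj^{-1/2}$. For $j\ge8$,*
$$\|f_j\|_2\le Cj^{-1/4},\quad\|f_j'\|_2\le Cj^{-3/4},\quad\|f_j'\|_\infty+\|f_j''\|_1\le Cj^{-1},\quad\|f_j''\|_\infty\le Cj^{-3/2}.$$

**(c)** *If $j\ge n^{30}$, then $\sqrt jf_j(z\sqrt j)=\varphi(z)(1+\mathcal O(n^{-9}))$ for $|z|\le n^2$, and*
$$S_{\pi_j}(z\sqrt j)=\bar\Phi(z)(1+\mathcal O(n^{-9}))+\varepsilon_n,\qquad z\ge-1.$$

*Proof.* (a) The exponential moment gives $\int\cosh(cx/\sqrt j)\,\mathrm d\pi_j\le C$. This passes to $\mu$ by convexity, and the tail bound follows. For (2.2), split the integrals $\int|S_{\pi_j}-S_\mu|$ and $j-\operatorname{Var}\mu=\int2x(S_{\pi_j}-S_\mu)$ at $|x|=n^2\sqrt j$, and apply Cauchy–Schwarz to the first.

(b) Let $\chi$ be the characteristic function of $\rho$. Bounded variation gives $|\chi(\xi)|\le C/|\xi|$. Together with the expansion at $0$ and $|\chi(\xi)|<1$ for $\xi\ne0$, this yields $|\chi(\xi)|\le(1+c\xi^2)^{-1/2}$. Fourier inversion and Plancherel's identity give the $L^\infty$ and $L^2$ bounds for $j\ge8$, and $\|f_j\|_\infty\le\|f_1\|_\infty$ covers smaller $j$. Since $|\chi'(\xi)|\le|\xi|$, they also give $\|f_j''\|_2\le Cj^{-5/4}$ and $\|xf_j''\|_2\le Cj^{-3/4}$. Now use $\|h\|_1^2\le C\|h\|_2\|xh\|_2$.

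(c) Apply Richter's theorem, integrate up to $n^2$, and use (a) beyond that point. ∎

Assumption A is invariant under $x\mapsto-x$, so each estimate for a right tail has a counterpart for the left tail.

## 3 Three compression algorithms

Let $X\sim\mu$. A *cell* is an interval $\Omega$ with $\mu(\Omega)>0$. Its barycentre and local error are
$$m_\Omega=\mathbb E[X\mid X\in\Omega],\qquad\mathcal E(\Omega)=\mathbb E\big[|X-m_\Omega|;X\in\Omega\big].$$
If $\mathcal E(\Omega)>0$, *splitting* $\Omega$ replaces it by $\Omega\cap(-\infty,m_\Omega]$ and $\Omega\cap(m_\Omega,\infty)$. A cell with $\mathcal E(\Omega)=0$ is left unchanged. Repeated splitting from $\mathbb R$ generates the *splitting tree* of $\mu$.

**Definition 3.1.**

1. The *mean-split* rule splits all cells $n$ times and returns $\sum_\Omega\mu(\Omega)\delta_{m_\Omega}$. This is the measure $T(\mu,n)$ of [1].
2. The *best-first* rule starts from $\mathbb R$ and, $N-1$ times, splits a current cell with the largest local error. It returns $\sum_\Omega\mu(\Omega)\delta_{m_\Omega}$.
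3. The *equal-mass* rule returns $N^{-1}\sum_{i=1}^N\delta_{x_i}$, where $x_i=N\int_{(i-1)/N}^{i/N}q_\mu$.

The equal-mass rule uses the cells of median splitting. Unlike the median-split algorithm of [1], it places the atoms at barycentres.

A cell $\Omega$ corresponds to an interval $J_\Omega\subset[0,1]$ of length $\mu(\Omega)$ on which $q_\mu$ takes values in $\Omega$. Merging the cell replaces $L_\mu$ on $J_\Omega$ by its chord. Thus all three rules satisfy $\mathcal C(\mu)\preceq\mu$, and (1.1) is an averaging scheme.

The largest vertical gap between $L_\mu$ and this chord is $\mathcal E(\Omega)/2$. It is attained at the point where the cell is split. In particular, a child never has a larger local error than its parent.

Splitting at the mean is therefore the classical *chord rule* for approximating a concave curve, which goes back to Archimedes; see Rote [12] and Daskalakis, Diakonikolas and Yannakakis [13]. The next lemma is the classical area estimate for that rule.

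**Lemma 3.1.** *Split a cell $\Omega$ to $r\ge0$ further levels, and let $\ell$ be the resulting Lorenz defect on $J_\Omega$. Then*
$$\int_{J_\Omega}\ell\le4^{-r}\mu(\Omega)\,\mathcal E(\Omega).$$

*Proof.* Subtract the chord, which preserves areas. The arc now lies in a rectangle of width $p=\mu(\Omega)$ and height $h=\mathcal E(\Omega)/2$. This proves the case $r=0$. After one split, the two arcs lie in triangles erected on their chords, of total area $ph/2$.

Suppose that an arc with chord $AB$ lies in a triangle $ABP$. Its splitting point $M$ has a supporting line parallel to $AB$. Let this line meet $AP$ and $BP$ at $A'$ and $B'$, at the fraction $s$ of the height of the triangle. By concavity the new arcs lie in the triangles $AA'M$ and $MB'B$. Their bases $A'M$ and $MB'$ have total length $(1-s)|AB|$, so their total area is $s(1-s)\le1/4$ times that of $ABP$. After $r\ge1$ levels the area is thus at most $4^{1-r}ph/2=4^{-r}p\,\mathcal E(\Omega)$. ∎

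## 4 Analysis of the algorithms

### 4.1 Preliminary results

For a convex $\psi\in C^2[0,1]$, define
$$H_\psi(\mu\,|\,\pi)=\int_{\mathbb R}\Big[\psi(S_\mu)-\psi(S_\pi)-\psi'(S_\pi)(S_\mu-S_\pi)\Big]\mathrm dx .$$
The choice $\psi(u)=u^2$ gives $d(\mu,\pi)^2$. We mainly use, for $t>0$,
$$\psi_t(u)=(u+t)\ln(u+t)+(1-u+t)\ln(1-u+t),$$
and write $H_t=H_{\psi_t}$. This is a regularized form of the cumulative Kullback–Leibler divergence of [14]. The function $\psi_t''$ decreases with $t$, and
$$\frac1{\min(u,1-u)+t}\le\psi_t''(u)\le\frac2{\min(u,1-u)+t}. \tag{4.1}$$
In particular, $H_t\le d^2/t$.

The following identity plays a role similar to the Pythagorean property of the Cramér projection onto a fixed grid [15]. Here it holds for any decrease in convex order and any reference measure.

**Lemma 4.1.** *Let $\nu\preceq\mu$ have defects $g$ and $\ell$, and let $\pi$ have finite mean. Then*
$$H_\psi(\nu\,|\,\pi)+\int g\,\mathrm d\kappa=H_\psi(\mu\,|\,\pi)+\int_0^1\ell\,\psi'', \tag{4.2}$$
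*where $\kappa=-\mathrm d[\psi'(S_\pi)]$ is a nonnegative measure. If $\pi$ has a density $f$, then $\mathrm d\kappa=\psi''(S_\pi)f\,\mathrm dx$. Moreover, $H_t(\mu*\lambda\,|\,\pi*\lambda)\le H_t(\mu\,|\,\pi)$ for every probability measure $\lambda$ with finite mean.*

*Proof.* By (2.1),
$$H_\psi(\nu\,|\,\pi)-H_\psi(\mu\,|\,\pi)=\int\big[\psi(S_\nu)-\psi(S_\mu)\big]\mathrm dx-\int\psi'(S_\pi)\,g'\,\mathrm dx .$$
The conditions $u<S_\mu(x)$ and $x<q_\mu(u)$ are equivalent. By Fubini's theorem, the first integral is therefore
$$\int_0^1\psi'(q_\nu-q_\mu)=-\int_0^1\psi'\ell'=\int_0^1\psi''\ell .$$
Integration by parts shows that the second integral equals $\int g\,\mathrm d\kappa$. The measure $\kappa$ is nonnegative because $\psi'(S_\pi)$ is nonincreasing.

The integrand of $H_t$ is a sum of two terms $A\ln(A/B)-A+B$, with $A$ affine in $S_\mu$ and $B$ affine in $S_\pi$. It is therefore jointly convex. Since $S_{\mu*\lambda}=S_\mu*\lambda$, Jensen's inequality gives the last claim. ∎

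The next two lemmas concern measures that have lost little variance. They assume
$$n^{30}\le j\le N^2,\qquad\frac1N\le y\le\frac{n^{-14}}4,\qquad\mu\preceq\pi_j,\qquad\operatorname{Var}\mu\ge(1-y)j. \tag{4.3}$$

**Lemma 4.2.** *Under (4.3), for all $z\ge0$,*
$$S_\mu(z\sqrt j)=\bar\Phi(z)\big(1+\mathcal O(n^{-2})\big)+\mathcal O(n^8y),$$
$$j^{-1/2}U_\mu(z\sqrt j)=\Psi(z)\big(1+\mathcal O(n^{-2})\big)+\mathcal O(n^{10}y).$$
*The first estimate also holds for $\mu[z\sqrt j,\infty)$.*

*Proof.* Let $g=U_{\pi_j}-U_\mu$, so that $S_\mu=S_{\pi_j}+g'$ and $\|g\|_1\le yj$. Put $r=n^{-4}\sqrt j$, and let $h$ be the triangular density on $[0,2r]$. Then $|h'|\le r^{-2}$, and monotonicity gives
$$\mu[x,\infty)\le(S_\mu*h)(x)\le S_{\pi_j}(x-2r)+\|g\|_1\|h'\|_\infty\le S_{\pi_j}(x-2r)+n^8y.$$
Reflecting $h$ gives $S_\mu(x)\ge S_{\pi_j}(x+2r)-n^8y$.

For $0\le z\le n^2$, a shift by $2n^{-4}$ changes $\bar\Phi(z)$ by a factor $1+\mathcal O(n^{-2})$. Lemma 2.1(c) now gives the first estimate in this range. For $z>n^2$ it follows from Lemma 2.1(a). To obtain the second estimate, integrate the first up to $n^2$ and use Lemma 2.1(a) on the remainder. ∎

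For $i\ge1$, let $\Omega_i=(z_i\sqrt j,\infty)$ be the rightmost cell at depth $i$ of the splitting tree of $\mu$, and put $u_i=\mu(\Omega_i)$. Then $z_1=0$ and $J_{\Omega_i}=[0,u_i]$.

**Lemma 4.3.** *Assume (4.3) and put $s=n^{14}y$. There is an index $I<n$ with*
$$\bar\Phi(z_I)\asymp s,\qquad I=\ln(1/y)+\mathcal O(\ln n).$$
*For $1\le i\le I$ we have*
$$u_i\asymp\bar\Phi(z_i),\qquad u_i\le n^Ce^{-i},\qquad\mathcal E(\Omega_i)\le C\sqrt j\,u_i,$$
*and $u_{i+1}\asymp u_i$ for $i<I$.*

*Proof.* Let $I$ be the first index with $\bar\Phi(z_I)\le s$. For $i<I$ we have $z_i\le C\sqrt n$, since $s\ge1/N$. Hence $\Psi(z_i)\ge cs/\sqrt n$, and Lemma 4.2 gives
$$z_{i+1}-z_i=\frac{U_\mu(z_i\sqrt j)}{\sqrt j\,u_i}=\frac{\Psi(z_i)}{\bar\Phi(z_i)}\big(1+\mathcal O(n^{-2})\big).$$

Put $\Lambda=-\ln\bar\Phi$ and $\Lambda_i=\Lambda(z_i)$. The functions $\Lambda'$ and $\Psi/\bar\Phi$ are positive and continuous on $[0,\infty)$, and $\Lambda(z)\asymp1+z^2$. As $z\to\infty$,
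$$\Lambda'(z)=z+\mathcal O(z^{-1}),\qquad\Psi(z)/\bar\Phi(z)=z^{-1}+\mathcal O(z^{-3}).$$
Consequently, for $i<I$,
$$c\le\Lambda_{i+1}-\Lambda_i\le C,\qquad\Lambda_{i+1}-\Lambda_i=1+\mathcal O(\Lambda_i^{-1}+n^{-2}).$$

The first relation gives $\Lambda_i\ge ci$, $I\le Cn$ and $\bar\Phi(z_I)\asymp s$. Summing the second gives $\Lambda_i=i+\mathcal O(\ln n)$ for $i\le I$. Thus
$$I=\ln(1/y)+\mathcal O(\ln n)\le n\ln2+\mathcal O(\ln n)<n.$$
The remaining claims follow from Lemma 4.2, because $\bar\Phi(z_i)\ge cn^{14}y$ for $i\le I$ and $\mathcal E(\Omega_i)=2U_\mu(z_{i+1}\sqrt j)\le2U_\mu(z_i\sqrt j)$. ∎

Since Lemma 4.2 holds for both open and closed half-lines, the same proof applies to the leftmost cells.

We can now estimate a single compression. The first bound below is common to the three rules. The second, which gives more weight to the tails, distinguishes them.

**Lemma 4.4.** *Let $\mathcal C$ be one of the three rules, with exponent $\theta$. Let $1\le j\le N^2$, $\mu\preceq\pi_j$ and $\ell=L_\mu-L_{\mathcal C(\mu)}$. Then*
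$$\int_0^1\ell\le\frac{n^C\sqrt j}{N^2},\qquad d(\mu,\mathcal C(\mu))\le\frac{n^Cj^{1/4}}N. \tag{4.4}$$
*If (4.3) holds, then also*
$$\int_0^1\ell\,\psi_y''\le\frac{n^C\sqrt j}{N^2}\,y^{1-1/\theta}. \tag{4.5}$$

*Proof.* Lemma 4.1 with $\psi(u)=u^2$ and $\pi=\mu$ gives $d(\mu,\mathcal C(\mu))^2\le2\int\ell$. So the second part of (4.4) follows from the first.

*Equal-mass rule.* By Lemma 2.1(a), $|q_\mu(u)|\le C\sqrt j\,\ln(2/\min(u,1-u))$. On the two end intervals of length $1/N$, this gives $\ell\le Cn\sqrt j/N$. On each other interval, $\ell$ is at most $1/N$ times the oscillation of $q_\mu$. These oscillations sum to at most $Cn\sqrt j$. This proves (4.4), and (4.5) follows from $\psi_y''\le2/y$.

*Mean-split rule.* Lemma 3.1 with $\Omega=\mathbb R$ gives (4.4). Applied to $\Omega_i$ with $i\le I$, it gives
$$\int_0^{u_i}\ell\le C\sqrt j\,4^{i-n}u_i^2 .$$
We have $u_1=1/2+o(1)$. Thus $\psi_y''\le C/u_i$ on $[u_{i+1},u_i]$ for $i<I$, while $\psi_y''\le2/y$ on $[0,u_I]$. By Lemma 4.3,
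$$\int_0^{u_1}\ell\,\psi_y''\le\frac{C\sqrt j}{N^2}\Big(\sum_{i<I}4^iu_i+\frac{4^Iu_I^2}y\Big)\le\frac{n^C\sqrt j}{N^2}\Big(\frac4e\Big)^I\le\frac{n^C\sqrt j}{N^2}\,y^{1-\ln4}.$$
The interval $[u_1,1]$ is treated in the same way using the leftmost cells.

*Best-first rule.* We prove a uniform bound on $\ell$. It is a version of the $\mathcal O(N^{-2})$ estimate of [12] that allows unbounded support. Put $\eta=n^5\sqrt j/N^2$, and call a cell of the splitting tree *heavy* if $\mathcal E(\Omega)>\eta$.

Since $\mathcal E(\Omega)\le2\sqrt{j\mu(\Omega)}$, a heavy cell has mass at least $N^{-4}$. By concavity, the area between its arc and its chord is at least $N^{-4}\eta/4$. The total area at depth $r$ is at most $4^{-r}\sqrt j$ by Lemma 3.1. Hence heavy cells have depth at most $3n$.

Fix a depth and put $R=n^2\sqrt j$. Cells disjoint from $[-R,R]$ have mass $\varepsilon_n$ and are not heavy. At most two cells meet $[-R,R]$ without being contained in it. For the cells contained in it, Cauchy–Schwarz gives
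$$\sum\sqrt{\mathcal E(\Omega)}\le\sum\sqrt{\mu(\Omega)|\Omega|}\le\sqrt{2R}.$$
The whole tree therefore has at most $(3n+1)(2+\sqrt{2R/\eta})<N$ heavy cells.

Ancestors of heavy cells are heavy. If a heavy cell remained after $N-1$ splits, every split would have been made on a heavy cell, giving $N$ heavy cells in total. So none remains, and $\ell\le\eta/2$. Both claims follow, because $\int_0^1\psi_y''=2\ln(1+1/y)\le Cn$. ∎

### 4.2 A general upper bound

The next theorem is the induction step. It applies to any compression that decreases the convex order.

**Theorem 4.1.** *Let $\hat\rho\preceq\rho$, $\nu_0=\delta_0$, $\mu_j=\nu_{j-1}*\hat\rho$ and $\nu_j\preceq\mu_j$. Denote the defects of the last pair by $g_j,\ell_j$, and put $v=1-\operatorname{Var}\hat\rho$. Let $2n^{30}\le k\le N^2$ and $1/N\le y\le1$. Assume that*

- **(H1)** *$v\le n^{-40}y$, and $d(\nu_j,\nu_{j-1}*\rho)\le n^{-40}yj^{1/4}$ for $1\le j\le k$;*
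- **(H2)** *$\int_0^1\ell_j\psi_y''\le n^{-40}y/\sqrt k$ for $k/2\le j\le k$;*
- **(H3)** *$d(\nu_j,\pi_j)\le yj^{1/4}$ for $j<k$.*

*Then $d(\nu_k,\pi_k)\le yk^{1/4}$.*

*Proof.* **Step 1: dyadic windows.** We telescope in time and use the later summands for smoothing, as in the Lindeberg–Bergström method for the central limit theorem.

Put $\lambda_m=\nu_{k-m}*\pi_m$, and let $M$ be the largest power of two not exceeding $kn^{-10}$. Then
$$d(\nu_k,\pi_k)\le d(\nu_k,\lambda_8)+\sum_{m=8,16,\dots,M/2}d(\lambda_m,\lambda_{2m})+d(\lambda_M,\pi_k).$$
By (H1), the first term is at most $8n^{-40}yk^{1/4}$. By (H3), the last is at most
$$y(k-M)^{1/4}\le yk^{1/4}\big(1-n^{-10}/8\big).$$
The sum has at most $2n$ terms. It is therefore enough to prove, for each of them,
$$d(\lambda_m,\lambda_{2m})\le Cn^{-12}yk^{1/4}. \tag{4.6}$$

Fix $m$, and put $a=k-2m$, $b=k-m$ and $A=\nu_a*\hat\rho^{*m}$. Then
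$$\nu_b\preceq A\preceq\nu_a*\pi_m\preceq\pi_k,\qquad G:=U_A-U_{\nu_b}=\sum_{j=a+1}^bg_j*\hat\rho^{*(b-j)}. \tag{4.7}$$
The function $U_{\nu_a*\pi_m}-U_A$ has $L^1$ norm $mv/2$. Lemma 2.1(b) gives
$$d(\lambda_m,\lambda_{2m})\le\|G'*f_m\|_2+Cvm^{1/4}.$$
By (H1), it remains to bound $\|G'*f_m\|_2$ by the right-hand side of (4.6).

**Step 2: the entropy inequality on a window.** Set
$$t=n^{12}y\,\frac km,\qquad\Sigma=\sum_{j=a+1}^b\int_0^1\ell_j\psi_t''.$$
Since $t\ge y$, (H2) gives
$$\Sigma\le n^{-40}\frac{my}{\sqrt k},\qquad t\Sigma\le n^{-28}y^2\sqrt k. \tag{4.8}$$
For any reference measure $\tilde\pi_a$ with finite mean, put $\tilde\pi_j=\tilde\pi_a*\hat\rho^{*(j-a)}$ and $\kappa_j=-\mathrm d[\psi_t'(S_{\tilde\pi_j})]$. Applying the two parts of Lemma 4.1 alternately gives
$$H_t(\nu_b\,|\,\tilde\pi_b)+\sum_{j=a+1}^b\int g_j\,\mathrm d\kappa_j\le H_t(\nu_a\,|\,\tilde\pi_a)+\Sigma. \tag{4.9}$$
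The choice $\tilde\pi_a=\nu_a$ yields
$$H_t(\nu_b\,|\,A)\le\Sigma. \tag{4.10}$$

If $t\ge1/10$, then $\psi_t''\ge c/t$ on $[0,1]$. In this case $\|G'\|_2^2\le Ct\Sigma$, and (4.8) proves (4.6).

From now on let $t<1/10$. Define $z$ by $\bar\Phi(z)=t$, so that $1<z\le C\sqrt n$, and put
$$x_0=z\sqrt k,\qquad r=\sqrt k/n.$$
We have $r\ge n^4\sqrt m$ and $a\ge(1-n^{-10})k$. Consequently,
$$\bar\Phi(x/\sqrt j)\asymp t\qquad\text{for }|x-x_0|\le2r,\ a\le j\le k. \tag{4.11}$$

**Step 3: the tails.** If $\lambda$ is either $A$ or $\nu_b$ and $x\ge x_0$, then (4.7), (4.11) and Lemma 2.1 give
$$S_\lambda(x)\le\frac{U_\lambda(x_0-r)}r\le\frac{U_{\pi_k}(x_0-r)}r\le Cnt.$$
Similarly, $1-S_\lambda(x)\le Cnt$ for $x\le-x_0$. By (4.1), the integrand of $H_t(\nu_b\,|\,A)$ is thus at least $cG'(x)^2/(nt)$ when $|x|\ge x_0$. From (4.8) and (4.10),
$$\int_{|x|\ge x_0}G'^2\le Cnt\Sigma\le Cn^{-27}y^2\sqrt k. \tag{4.12}$$

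**Step 4: the bulk.** We now use (4.9) with $\tilde\pi_a=\pi_a$. Let $\tilde f_j$ be the density of $\tilde\pi_j$. Then
$$U_{\pi_j}-U_{\tilde\pi_j}=\gamma*f_a,\qquad\gamma=U_{\pi_{j-a}}-U_{\hat\rho^{*(j-a)}},\qquad\|\gamma\|_1\le mv/2.$$
Differentiating and using Lemma 2.1(b), we obtain
$$\|S_{\tilde\pi_j}-S_{\pi_j}\|_\infty\le Cv,\qquad\|\tilde f_j-f_j\|_\infty\le Cv/\sqrt k.$$

Let $|x|\le x_0+2r$ and put $w=\bar\Phi(|x|/\sqrt j)$. By (4.11), $w\ge ct$, which is much larger than $v+\varepsilon_n$. Lemma 2.1(c) therefore gives
$$\tilde f_j(x)\ge cw/\sqrt k,\qquad\min\big(S_{\tilde\pi_j}(x),1-S_{\tilde\pi_j}(x)\big)+t\le Cw.$$
By (4.1), the density of $\kappa_j$ is at least $c/\sqrt k$ on this interval. On the other hand, (H3) gives
$$H_t(\nu_a\,|\,\pi_a)\le\frac{y^2\sqrt k}t=n^{-12}\frac{my}{\sqrt k}.$$
Inserting these bounds and (4.8) in (4.9) yields
$$\sum_{j=a+1}^b\int_{|x|\le x_0+2r}g_j\le Cn^{-12}my.$$

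Since $\hat\rho^{*(b-j)}\preceq\pi_m$ and $r\ge n^4\sqrt m$, this measure gives mass $\varepsilon_n$ to $\{|x|>r\}$. Also $\|g_j\|_1\le k$. The formula for $G$ in (4.7) thus gives
$$\int_{|x|\le x_0+r}G\le Cn^{-12}my. \tag{4.13}$$

**Step 5: conclusion.** Let $\zeta$ equal $1$ on $[-x_0,x_0]$, vanish for $|x|\ge x_0+r$, and be linear on the two intervals in between. Then
$$G'*f_m=\big((1-\zeta)G'\big)*f_m+(\zeta G)*f_m'-(\zeta'G)*f_m.$$
Young's inequality, Lemma 2.1(b), (4.12) and (4.13) give
$$\|G'*f_m\|_2\le Cn^{-13}yk^{1/4}+C\big(m^{-3/4}+r^{-1}m^{-1/4}\big)n^{-12}my\le Cn^{-12}yk^{1/4},$$
where we used $r\ge\sqrt m$. This proves (4.6). ∎

### 4.3 Upper bounds for the three algorithms

*Proof of the upper bound in Theorem 1.1.* Fix a final time $K\le N^2$, and put
$$y=n^B\Big[\frac1N+\Big(\frac K{N^2}\Big)^\theta\Big],$$
where $B$ is a large constant. The constants $C$ in this proof do not depend on $B$. If $n^{18}y>1/4$, the result follows from $W_1(\nu_K,\pi_K)\le2\sqrt K$. So assume $n^{18}y\le1/4$. We prove by induction that
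$$d(\nu_k,\pi_k)\le yk^{1/4},\qquad k\le K. \tag{4.14}$$

By (4.4) with $\mu=\rho$, and then (2.2), both $d(\hat\rho,\rho)$ and $v$ are at most $n^C/N$. Since $\mu_j\preceq\pi_j$, (4.4) also gives
$$d(\nu_j,\nu_{j-1}*\rho)\le d(\nu_j,\mu_j)+d(\hat\rho,\rho)\le n^Cj^{1/4}/N.$$
Thus (H1) holds if $B$ is large. For $k<2n^{30}$, summing these one-step errors proves (4.14).

Now let $k\ge2n^{30}$, and suppose that (4.14) holds at all earlier times. This is (H3). For $k/2\le j\le k$, the two estimates in (2.2) give
$$j-\operatorname{Var}\mu_j=(j-1-\operatorname{Var}\nu_{j-1})+v\le4n^3yj+\varepsilon_n+v\le n^4yj.$$
Hence $\mu_j$ satisfies (4.3) with $n^4y$ in place of $y$. Using $\psi_y''\le n^4\psi_{n^4y}''$, (4.5) and $\theta\le1$, we get
$$\int_0^1\ell_j\psi_y''\le n^C\,\frac y{\sqrt k}\cdot\frac k{N^2}\,y^{-1/\theta}\le n^{C-B}\frac y{\sqrt k}.$$
This is (H2) if $B$ is large, and Theorem 4.1 completes the induction. Finally, (2.2) gives $W_1(\nu_K,\pi_K)\le3ny\sqrt K$. ∎

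### 4.4 Lower bounds

A scheme that loses little variance must, at some time, have atoms close to most points of the exact distribution. The next lemma makes this quantitative.

**Lemma 4.5.** *Consider an averaging scheme, let $16\le k\le N^2$, and put $\Delta=1-\operatorname{Var}(\nu_k)/k$. There is a time $j\in[k/2,k]$ such that $\operatorname{Var}\nu_j\ge(1-2\Delta)j$ and, for every $r>0$,*
$$\pi_j\{x:\operatorname{dist}(x,\operatorname{supp}\nu_j)\ge r\}\le C\Delta\,(n+r^{-2}). \tag{4.15}$$

*Proof.* Put $\gamma_i=U_{\nu_{i-1}*\rho}-U_{\nu_i}\ge0$ and $V_i=2\|\gamma_i\|_1$. By (2.1), $\sum_{i\le j}V_i=j-\operatorname{Var}\nu_j$, and this is at most $k\Delta$ for $j\le k$. The variance bound follows for every $j\in[k/2,k]$.

For $j\ge8$, let $h_j$ be the density of $\nu_{j-8}*\pi_8$. Telescoping gives
$$U_{\pi_j}-U_{\nu_{j-8}*\pi_8}=\sum_{i=1}^{j-8}\gamma_i*f_{j-i}.$$
Differentiating twice and using Lemma 2.1(b),
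$$\|f_j-h_j\|_1\le C\sum_{i=1}^{j-8}\frac{V_i}{j-i}.$$
Summed over $8\le j\le k$, the right-hand side is at most $Cnk\Delta$. The quantities $R_j=V_{j-7}+\dots+V_j$ sum to at most $8k\Delta$. We can therefore choose $j\in[k/2,k]$ with
$$\|f_j-h_j\|_1\le Cn\Delta,\qquad R_j\le C\Delta.$$

Since $\nu_j\preceq\nu_{j-8}*\pi_8$, Strassen's theorem gives $X$ with density $h_j$ and $\hat X\sim\nu_j$ such that $\mathbb E(X-\hat X)^2=R_j$. By Chebyshev's inequality, $X$ lies in the set in (4.15) with probability at most $R_j/r^2$. Replacing $h_j$ by $f_j$ costs at most $Cn\Delta$. ∎

*Proof of Theorem 1.2 and of the lower bound in Theorem 1.1.* Let $r_0=c_0\sqrt k/N$ with $c_0$ small. By Lemma 2.1(b), for $k/2\le j\le k$, the $r_0$-neighbourhood of any $N$ points has $\pi_j$-mass at most $1/2$. In particular,
$$W_1(\nu_k,\pi_k)\ge c\sqrt k/N. \tag{4.16}$$
Put $y=2\Delta+1/N$, with $\Delta$ as in Lemma 4.5. Combining (4.16) with (2.2) gives
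$$W_1(\nu_k,\pi_k)/\sqrt k\ge cn^{-2}y.$$
It remains to prove that
$$y\ge n^{-C}(k/N^2)^\theta, \tag{4.17}$$
with $\theta=1$ for a general averaging scheme. For $k<2n^{30}$ this follows from $y\ge1/N$ and $\theta\ge1/2$. So let $k\ge2n^{30}$, and take $j$ from Lemma 4.5.

*General schemes.* Taking $r=r_0$ in (4.15) gives $1/2\le C\Delta(n+N^2/k)\le Cn\Delta N^2/k$. This is (4.17) with $\theta=1$. It proves Theorem 1.2 and covers the best-first rule.

*Equal-mass and mean-split rules.* We may assume $s:=n^{14}y\le1/4$, since otherwise (4.17) is immediate. As $\nu_j\preceq\mu_j\preceq\pi_j$, both $\nu_j$ and $\mu_j$ satisfy (4.3). We claim that there is a $z\ge0$ with $\bar\Phi(z)\asymp s$ for which the number $P$ of atoms of $\nu_j$ in $(z\sqrt j,\infty)$ satisfies
$$P\le n^CN\,y^{1/(2\theta)}. \tag{4.18}$$

For the equal-mass rule, choose $\bar\Phi(z)=s$. Every atom has mass at least $1/N$, and Lemma 4.2 gives $S_{\nu_j}(z\sqrt j)\le Cs$. Hence $P\le CNs$.

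For the mean-split rule, apply Lemma 4.3 to $\mu_j$ and choose $z=z_I$. The half-line $(z\sqrt j,\infty)$ is a cell at depth $I$, so $P\le2^{n-I}\le n^CNy^{\ln2}$. This proves (4.18) in both cases.

The points of $(z\sqrt j,\infty)$ at distance less than $1$ from $\operatorname{supp}\nu_j$ form a set of length at most $2P+1$. Since $z\le C\sqrt n$, Lemma 2.1(c) gives $f_j\le Cns/\sqrt k$ on $[z\sqrt j,n^2\sqrt j]$. Applying (4.15) with $r=1$ to the other points, we obtain
$$cs\le\pi_j(z\sqrt j,\infty)\le C(2P+1)\frac{ns}{\sqrt k}+Cn\Delta+\varepsilon_n.$$
The last two terms are $\mathcal O(n^{-13}s)$. Since $\sqrt k\ge n^{15}$, it follows that $P\ge c\sqrt k/n$. Together with (4.18) this gives $y^{1/(2\theta)}\ge n^{-C}\sqrt k/N$, which is (4.17). ∎

We have assumed that $n$ is large. For the finitely many remaining values $n\ge2$, both theorems follow, after increasing $C$, from $c/N\le W_1(\nu_k,\pi_k)/\sqrt k\le2$. These two bounds hold for every $n$.

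## 5 Discussion and summary

### 5.1 Comparison of the algorithms

Under Assumption A, and up to powers of $\log N$, Theorem 1.1 gives the following comparison of relative errors.

| Rule | Error remains $1/N$ up to | Error at $k=N$ |
|---|---|---|
| Equal-mass | $k=1$ | $N^{-1/2}$ |
| Mean-split | $k=N^{0.613\ldots}$ | $N^{-0.721\ldots}$ |
| Best-first | $k=N$ | $N^{-1}$ |

The three rules satisfy the same one-step bound (4.4), so that bound does not predict their accuracy under arithmetic. The exponent is determined by how many atoms a rule gives to the tails, as expressed in (4.5) and (4.18).

The error can also be monitored during a computation. By (2.2) and (4.17), Theorem 1.1 remains true with $W_1(\nu_k,\pi_k)/\sqrt k$ replaced by
$$\frac1N+1-\frac{\operatorname{Var}\nu_k}k .$$
This quantity is computable from the output and does not require knowledge of $\pi_k$.

### 5.2 Comments on the computational complexity

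Each addition produces at most $N^2$ atoms. After sorting them and forming cumulative sums of masses and first moments, a split and its local errors can be found by binary search. With a priority queue, the best-first rule therefore costs $\mathcal O(N^2\log N)$ arithmetic operations per addition. This is the same order as the bound given for the mean-split rule in [1].

### 5.3 Open questions

The powers of $n$ in the proofs have not been optimized, so the theorems identify exponents rather than useful constants for small $N$. Theorem 1.2 concerns averaging schemes only. It says nothing about methods that restore the lost variance or match higher moments.

**Question 1.** What are the exact logarithmic factors in Theorem 1.1?

**Question 2.** What replaces $1/\ln4$ for summands with polynomial tails, and for repeated multiplication?

**Question 3.** Does the same exponent govern the compression error of the Euler–Maruyama scheme for uniformly elliptic diffusions with variable coefficients?
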